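\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb E}\def\FF{\mathbb F}\def\HH{\mathbb H}\def\LL{\mathbb L}
\def\RR{\mathbb R}\def\VV{\mathbb V}
\def\cD{\mathcal D}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cI{\mathcal I}
\def\cL{\mathcal L}\def\cN{\mathcal N}\def\cO{\mathcal O}\def\cP{\mathcal P}
\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cU{\mathcal U}\def\cW{\mathcal W}
\def\cY{\mathcal Y}
\def\al{\alpha}\def\la{\lambda}\def\si{\sigma}\def\ep{\epsilon}
\def\<{\langle}\def\>{\rangle}\def\one{\mathbf 1}
\def\hA{\widehat A}\def\hC{\widehat C}\def\hQ{\widehat Q}\def\hR{\widehat R}

\begin{document}

\title{Sharp rates for finite-moment feedback in mean-field linear quadratic control with random coefficients}
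\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With deterministic coefficients, the mean-field stochastic linear quadratic problem is solved by a feedback of the state and its mean. We determine how much of this survives for bounded random coefficients, under the standard positivity assumptions. Let $r_k$ be the least worst-case excess cost, over initial states of unit $L^2$ norm, of a linear feedback that uses the state and $k$ randomly weighted means of it. We prove that $\sum_k k\sqrt{r_k}<\infty$. Conversely, every nonincreasing sequence with this property is, up to a constant, a lower bound for $r_k$ in some scalar problem. The minimax order is therefore $k^{-4}$. It is attained by truncating a feedback computed from the classical stochastic Riccati equation, one linear backward equation and one deterministic matrix Riccati equation. If the data are time-independent bounded Borel functions of the current value of the Brownian motion and the terminal weight is Lipschitz, then $r_k\le Ke^{-c\sqrt k}$. An elementary example shows that $\sqrt k$ cannot be improved. All upper bounds allow the control to enter the diffusion.
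\end{abstract}

\noindent{\bf Keywords}: Mean-field control, random coefficient, Riccati equation, moment closure, extended Lagrange multiplier, singular value.

\noindent{\bf AMS Subject Classification}: 49N10, 49N80, 60H10, 93E20, 47B06.

\section{Introduction}

Fix $T>0$ and a one-dimensional Brownian motion $W$ on a complete probability space, with augmented natural filtration $\FF=\{\cF_s\}$. An \emph{initial pair} $(t,\xi)$ consists of a time $t\in[0,T)$ and a square-integrable, $\cF_t$-measurable vector $\xi$ in $\RR^n$. The state solves
\begin{equation}\label{state}
\begin{cases}
dX=[AX+A_1\EE X+Bu]\,ds+[CX+C_1\EE X+Du]\,dW,& s\in[t,T],\\
X(t)=\xi,
\end{cases}
\end{equation}
where $u$ belongs to the space $\cU_t$ of square-integrable progressively measurable $\RR^m$-valued processes on $[t,T]$. The cost is
\begin{equation}\label{cost}
J(t,\xi;u)=\EE\Big\{\int_t^T\big(\<QX,X\>+\<Q_1\EE X,\EE X\>+\<Ru,u\>\big)ds+\<GX(T),X(T)\>\Big\},
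\end{equation}
and its infimum over $\cU_t$ is $V(t,\xi)$. All coefficients and weights are random. This is the mean-field stochastic linear quadratic (MFSLQ) problem of Xiong and Xu \cite{XX}, posed for every initial pair.

One may view $\omega$ as a member of a population and the coefficients as its individual characteristics. A feedback is then useful if it requires only a few statistics of the population. We consider feedbacks
\begin{equation}\label{fb}
u(s)=\Theta_0(s)X(s)+\Gamma(s)\,\EE[H(s)X(s)],
\end{equation}
where $\Theta_0$, $\Gamma$, $H$ are adapted matrices of sizes $m\times n$, $m\times k$, $k\times n$ that do not depend on the initial pair. We call the entries of $\EE[HX]$ \emph{moments}. The \emph{regret} of \eqref{fb} is
\[
\sup\big\{J(t,\xi;u)-V(t,\xi):\ 0\le t<T,\ \EE|\xi|^2\le1\big\}.
\]

\noindent{\bf Problem ($k$-MFSLQ)}: \emph{Determine the size of the infimum $r_k$ of the regret over all feedbacks with $k$ moments, and construct feedbacks of the best possible order.}
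\medskip

Two special cases are classical. Without mean-field terms no moment is needed, by Tang's solution \cite{Tang} of the stochastic Riccati equation. Kohlmann and Tang \cite{KT} treat the nonhomogeneous version. With mean-field terms and deterministic coefficients, the two Riccati equations of Yong \cite{Yong} give an optimal feedback of $X$ and $\EE X$, so that $r_n=0$. Pham \cite{Pham} and Mei, Wei and Yong \cite{MWY} keep this structure for conditional means by requiring the coefficients to be adapted to the conditioning filtration.

For general random coefficients, expectations of products do not factor, and the equation for the mean is not closed. Xiong and Xu \cite{XX} freeze the mean path and enforce it by a deterministic function, which they call an extended Lagrange multiplier. Both functions depend on the initial state. Shao, Xu and Zhang \cite{SXZ} treat a terminal mean-field cost, for which the multiplier is a vector. Wei, Yong and Yu \cite{WYY} study open-loop solvability with operator coefficients. The most recent work, by Wei and Yong \cite{WY}, characterizes closed-loop solvability by operator-valued backward equations and constructs optimal feedbacks under additional structural conditions. Those feedbacks are operators on infinite-dimensional spaces of random variables. To our knowledge, it has not been determined how well a finite-dimensional solution like Yong's can replace them. The analogous question in economics is known as approximate aggregation \cite{KS}.

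The closest quantitative results concern deterministic systems in Hilbert space. Bounded finite-rank input and output operators lead to nuclear Gramians \cite{CS}, and analytic semigroups lead to Riccati solutions with root-exponentially decaying singular values \cite{Op,St}. In our problem, nuclearity of the gain would correspond to a regret of order $k^{-2}$, and for general adapted coefficients there is no semigroup.

We show that the correct order is $k^{-4}$. Under the standard assumptions (H1) and (H2) below, the number of moments needed for regret $\varepsilon$ is, in the worst case, as follows.
\begin{center}
\begin{tabular}{l|l|l}
Data & Number of moments & Source\\ \hline
deterministic & at most $n$ & \cite{Yong}\\
functions of $W(s)$, as in (H3) & of order $\log^2(1/\varepsilon)$ & Theorem \ref{markov}\\
bounded and adapted & of order $\varepsilon^{-1/4}$ & Theorem \ref{main}
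\end{tabular}
\end{center}
The last two lines are proved as both upper and lower bounds. In particular, no feedback \eqref{fb} is optimal in general, even for the scalar equation $dX=(|\sin W|\,\EE X+u)ds$. We also give a finite Riccati system that produces feedbacks with these optimal orders.

The starting point is the observation of \cite{XX} that the population acts only through two deterministic functions, the mean $\al$ and the multiplier $\la$. We show that, up to rank $2n$, the optimal gain is a product of three operators. The first maps the state to $(-\la,\dot\al)$ and is Hilbert--Schmidt. The second is integration in time. The third solves a linear backward stochastic differential equation (BSDE) and is again Hilbert--Schmidt. Their singular values multiply to $k^{-1/2}k^{-1}k^{-1/2}$, and the regret is the square of this. A construction with Riesz products shows that all three factors can be extremal at once.

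Section \ref{s2} states the results. Section \ref{s3} constructs the optimal gain. Section \ref{s4} proves the upper bound and treats the finite Riccati system, and Section \ref{s5} proves the lower bound. Section \ref{s6} deals with functions of the Brownian motion, and Section \ref{s7} concludes.

\section{Main results}\label{s2}

We use the following notation.
\begin{itemize}
\item $\HH_t$ is the space of square-integrable $\cF_t$-measurable $\RR^n$-valued variables, and $\EE_t=\EE[\,\cdot\,|\cF_t]$.
\item $L^2_\FF$ is the space of progressively measurable processes with $\EE\int|X|^2ds<\infty$, and $L^{2,c}_\FF$ that of continuous adapted processes with $\EE\sup|X|^2<\infty$.
\item $\LL^2=L^2(0,T;\RR^{2n})$ consists of deterministic functions.
\item $\|\cdot\|$ is the $L^2$ norm of a variable, function or process, or the norm of an operator. The Hilbert--Schmidt norm is $\|\cdot\|_{HS}$, and $\si_1\ge\si_2\ge\cdots$ are singular values.
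\end{itemize}
The standing assumptions are those of \cite{XX}.
\begin{itemize}
\item[{\bf(H1)}] $A,A_1,B,C,C_1,D$ are bounded and progressively measurable.
\item[{\bf(H2)}] $Q,Q_1,R$ are bounded and progressively measurable, and $G$ is bounded and $\cF_T$-measurable. They are symmetric, $Q,Q_1,G\ge0$, and $R\ge\delta I$ for some $\delta>0$.
\end{itemize}
The positive constants $K$ and $c$ may change from line to line. They depend only on $n,m,T,\delta$ and the bounds on the data, and under (H3) below also on the Lipschitz constant of $G$.

A \emph{$k$-moment feedback} is a progressively measurable triple $(\Theta_0,\Gamma,H)$ with $\Theta_0,\Gamma\in L^2_\FF$ and $\operatorname{ess\,sup}_s\EE|H(s)|^2<\infty$, such that for each initial pair exactly one $u\in\cU_t$ satisfies \eqref{state} and \eqref{fb}. The number $r_k$ is the infimum of the regret over this class. It is nonincreasing in $k$.

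We quote one theorem. By Tang \cite{Tang}, under (H1) and (H2) the equation
\begin{equation}\label{sre}
\begin{cases}
d\Sigma=-\big[\Sigma A+A^\top\Sigma+\Psi C+C^\top\Psi+C^\top\Sigma C+Q-\Theta^\top\hR\Theta\big]ds+\Psi\,dW,\quad\Sigma(T)=G,\\
\hR=R+D^\top\Sigma D,\qquad\Theta=-\hR^{-1}(B^\top\Sigma+D^\top\Psi+D^\top\Sigma C)
\end{cases}
\end{equation}
has a unique symmetric solution with $\Sigma\ge0$ bounded and continuous and $\Psi\in L^2_\FF$. Moreover, $\EE\<\Sigma(t)\xi,\xi\>$ is the value of the problem without mean-field terms, so that $0\le\Sigma\le KI$. Put
\begin{gather*}
\Theta_1=-\hR^{-1}D^\top\Sigma C_1,\qquad \hA=A+B\Theta,\qquad\hC=C+D\Theta,\\
\hA_1=A_1+B\Theta_1,\qquad\hC_1=C_1+D\Theta_1,\\
\hQ=\Sigma A_1+\Psi C_1+\hC^\top\Sigma C_1,\qquad q=\EE[Q_1+C_1^\top\Sigma C_1-\Theta_1^\top\hR\Theta_1].
\end{gather*}
The processes $\Theta,\hA,\hC,\hQ$ are bounded by $K(1+|\Psi|)$, and the others by $K$.

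The first result turns regret into an approximation error.

\begin{lemma}\label{gain}
Let (H1) and (H2) hold. There is a measurable family of operators $\cG(s):\HH_s\to L^2(\cF_s;\RR^m)$ with $\int_0^T\|\cG(s)\|_{HS}^2ds\le K$ such that, for every initial pair and every $u\in\cU_t$,
\begin{equation}\label{regret}
J(t,\xi;u)-V(t,\xi)=\EE\int_t^T\<\hR e,e\>ds,\qquad e(s)=u(s)-\Theta(s)X(s)-\cG(s)X(s).
\end{equation}
\end{lemma}

Our main theorem identifies exactly how slowly $r_k$ can decay.

\begin{theorem}\label{main}
(i) Under (H1) and (H2),
\[
\sum_{k\ge1}k\sqrt{r_k}\le K.
\]
In particular, $r_k\le Kk^{-4}$.

(ii) Let $\rho_1\ge\rho_2\ge\dots\ge0$ satisfy $\sum_kk\sqrt{\rho_k}\le1$. There is a problem satisfying (H1) and (H2), with $n=m=1$, $T=3$, $R=1$, $C=C_1=D=0$ and all data bounded by $1$, for which $r_k\ge c\rho_k$ for every $k$. Here $c>0$ is an absolute constant.
\end{theorem}

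\begin{remark}\rm
Take $\rho_j=k^{-4}$ for $j\le k$ and $\rho_j=0$ afterwards. It follows that the supremum of $r_k$ over the problems in (ii) lies between $ck^{-4}$ and $Kk^{-4}$. For each fixed problem, (i) gives $k^4r_k\to0$. On the other hand, for every $a>2$ there is a single problem with $\inf_kk^4\log^a(k+1)\,r_k>0$.
\end{remark}

We next describe the finite Riccati system. Divide $[0,T]$ into $N$ equal intervals $I_1,\dots,I_N$. Define the $n\times nN$ matrix $E_N(s)=\sqrt{N/T}\,(\one_{I_1}(s)I,\dots,\one_{I_N}(s)I)$ and the $n\times2nN$ matrices $L=(E_N,0)$ and $M=(0,E_N)$. First solve the linear BSDE
\begin{equation}\label{matbsde}
d\Phi=-\big[\hA^\top\Phi+\hC^\top Z+L+\hQ M\big]ds+Z\,dW,\qquad\Phi(T)=0.
\end{equation}
Set $F=-\hR^{-1}(B^\top\Phi+D^\top Z)$, $F_1=\EE[\hA_1^\top\Phi+\hC_1^\top Z]$ and
\[
\ell=M^\top qM+M^\top F_1+F_1^\top M-\EE[F^\top\hR F].
\]
Then solve the deterministic Riccati equation
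\begin{equation}\label{ode}
\dot P+P\ell P=0,\qquad P(T)=P_T:=\begin{pmatrix}0&I\\I&0\end{pmatrix}\in\RR^{2nN\times2nN},
\end{equation}
and put
\[
\cG_N(s)\xi=\Theta_1(s)\EE\xi+F(s)P(s)\EE[\Phi(s)^\top\xi].
\]
Let $\cG_{N,k}(s)$ consist of the first $k$ terms of the singular value decomposition of $\cG_N(s)$. This is a finite matrix computation with $P(s)$ and the Gram matrices of the columns of $(\Theta_1,F)$ and of $(I,\Phi)$.

\begin{theorem}\label{finite}
Let (H1) and (H2) hold. There is $N_0\le K$ such that, for $N\ge N_0$, equations \eqref{matbsde} and \eqref{ode} are uniquely solvable on $[0,T]$. For every $k\ge1$, the rule $u=\Theta X+\cG_{N,k}X$ is a $k$-moment feedback with regret at most $K(k^{-4}+N^{-1})$.
\end{theorem}

Far fewer moments are needed under the following assumption.
\begin{itemize}
\item[{\bf(H3)}] Each of $A,A_1,B,C,C_1,D,Q,Q_1,R$ is a time-independent bounded Borel function of $W(s)$, and $G$ is a bounded Lipschitz function of $W(T)$.
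\end{itemize}

\begin{theorem}\label{markov}
(i) Under (H1)--(H3), $r_k\le Ke^{-c\sqrt k}$, and $k^{-4}$ may be replaced by $e^{-c\sqrt k}$ in Theorem \ref{finite}.

(ii) For every $T>0$, the scalar problem
\begin{equation}\label{sin}
dX=\big(|\sin W(s)|\,\EE X+u\big)ds,\qquad J=\EE\int_t^T(X^2+u^2)ds+\EE[X(T)^2]
\end{equation}
satisfies $r_k\ge e^{-K\sqrt k}$ for all $k\ge1$.
\end{theorem}

\section{The optimal gain}\label{s3}

We first collect estimates for the problem with a frozen mean. We then solve for the mean and its multiplier, and prove Lemma \ref{gain}.

Apply It\^o's formula to $\operatorname{tr}\Sigma^2$ and use $\operatorname{tr}(\Sigma\Theta^\top\hR\Theta)\ge0$. This gives $\EE_\tau\int_\tau^T|\Psi|^2ds\le K$ for every stopping time $\tau$. For $X\in L^{2,c}_\FF$, take $\tau$ to be the first time at which $|X|^2>a$, and integrate over $a>0$. We obtain
\begin{equation}\label{carleson}
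\EE\int_t^T(1+|\Psi|)^2|X|^2ds\le K\,\EE\sup_{s\in[t,T]}|X(s)|^2 .
\end{equation}
If $dX=(AX+Bu+f)ds+(CX+Du+g)dW$, then, up to the differential of a local martingale,
\begin{equation}\label{square}
\begin{aligned}
&d\<\Sigma X,X\>+\big(\<QX,X\>+\<Ru,u\>\big)ds\\
&\quad=\big\{|\hR^{1/2}(u-\Theta X)|^2+2\<\Sigma X,f\>+\<2\Psi X+2\Sigma(CX+Du)+\Sigma g,g\>\big\}ds.
\end{aligned}
\end{equation}
When $u,f,g\in L^2_\FF$, the integrals of all displayed terms are dominated by an integrable variable, by \eqref{carleson}. The local martingale is then a martingale.

Let $\widehat J_\al$ be the cost obtained on replacing $\EE X$ in \eqref{state} and \eqref{cost} by a deterministic function $\al\in L^2$. Write $u=\Theta X+\Theta_1\al+v$. Taking $f=A_1\al$ and $g=C_1\al$ in \eqref{square} gives
\begin{equation}\label{frozen}
\widehat J_\al(t,\xi;u)=\EE\<\Sigma(t)\xi,\xi\>+\EE\int_t^T\big(\<\hR v,v\>+2\<\hQ\al,X\>+\<q\al,\al\>\big)ds.
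\end{equation}

The next lemma is essentially known from \cite{KT}. We include a short proof of the estimates we need.

\begin{lemma}\label{linear}
(i) For $f,g\in L^2_\FF$, the solution of
\begin{equation}\label{fwd}
dX=(\hA X+f)ds+(\hC X+g)dW,\qquad X(t)=\xi,
\end{equation}
satisfies $\EE\sup|X|^2\le K(\|\xi\|^2+\|f\|^2+\|g\|^2)$.

(ii) If $h$ is progressively measurable and $\int_0^T\|h(s)\|ds<\infty$, then
\begin{equation}\label{bwd}
d\phi=-(\hA^\top\phi+\hC^\top\psi+h)ds+\psi\,dW,\qquad\phi(T)=0,
\end{equation}
has a unique solution in $L^{2,c}_\FF\times L^2_\FF$. Its norm on $[t,T]$ is at most $K\int_t^T\|h(s)\|ds$. For $X$ as in (i),
\begin{equation}\label{dual}
\EE\int_t^T\<h,X\>ds=\EE\<\phi(t),\xi\>+\EE\int_t^T\big(\<\phi,f\>+\<\psi,g\>\big)ds.
\end{equation}
\end{lemma}

\begin{proof}
(i) The coefficients are almost surely square integrable in time, so there is a unique continuous solution. Put $u=\Theta X$ and $d=\|\xi\|^2+\|f\|^2+\|g\|^2$. Stop at the time $\tau\le T$ at which $\int_t^s|u|^2dr$ reaches $j$, and let $U=\EE\int_t^\tau|u|^2ds$. The usual estimate for bounded coefficients gives $\EE\sup_{s\le\tau}|X|^2\le K(d+U)$. By \eqref{carleson}, \eqref{square} and $\Sigma\ge0$,
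\[
\delta U\le Kd+K\sqrt{d(d+U)}.
\]
Hence $U\le Kd$. Let $j\to\infty$.

(ii) By (i) and the Riesz representation theorem, there are $\phi,\psi\in L^2_\FF$, of norm at most $K\int\|h\|ds$, which satisfy \eqref{dual} for $(t,\xi)=(0,0)$. Put $h'=\hA^\top\phi+\hC^\top\psi+h$. For a square-integrable variable $\zeta\ge0$, Doob's inequality and \eqref{carleson} give
\[
\EE\Big[\zeta\int_0^T|h'|ds\Big]=\EE\int_0^T(\EE_s\zeta)|h'|ds\le K\|\zeta\|\int_0^T\|h(s)\|ds.
\]
Thus $\int|h'|ds$ is square integrable. So $d\phi'=-h'ds+\psi'dW$, $\phi'(T)=0$, has a solution in $L^{2,c}_\FF\times L^2_\FF$ with the stated bound for $t=0$.

Take $X=\int_0^\cdot f'ds+\int_0^\cdot g'dW$ with arbitrary $f',g'\in L^2_\FF$. It solves \eqref{fwd} with $f=f'-\hA X$ and $g=g'-\hC X$, both in $L^2_\FF$. Now \eqref{dual} reads
\[
\EE\int_0^T\<h',X\>ds=\EE\int_0^T\big(\<\phi,f'\>+\<\psi,g'\>\big)ds.
\]
It\^o's formula gives the same identity with $(\phi',\psi')$. Hence $(\phi,\psi)=(\phi',\psi')$ solves \eqref{bwd}.

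Finally, It\^o's formula and \eqref{carleson} give \eqref{dual} for every solution and every initial pair. This proves uniqueness. It also shows that the solution on $[t,T]$ depends only on $h\one_{[t,T]}$, which gives the bound on $[t,T]$.
\end{proof}

We call a family of operators $\cL(s):\HH_s\to L^2(\cF_s;\RR^m)$ measurable if $s\mapsto\cL(s)\EE_s$ is strongly measurable. We always take progressively measurable versions of the resulting processes.

\begin{lemma}\label{loop}
Let $\cL$ be measurable with $\int_0^T\|\cL(s)\|^2ds\le K$. For every initial pair and every $e\in\cU_t$, exactly one $u\in\cU_t$ satisfies \eqref{state} and $u=\Theta X+\cL X+e$. Moreover,
\[
\|u\|^2+\EE\sup|X|^2\le K(\|\xi\|^2+\|e\|^2).
\]
\end{lemma}

\begin{proof}
The state must solve \eqref{fwd} with $f=A_1\EE X+B(\cL X+e)$ and $g=C_1\EE X+D(\cL X+e)$. At time $s$ these terms are Lipschitz in $X(s)\in\HH_s$, with the square-integrable constant $K(1+\|\cL(s)\|)$. Picard iteration and Gronwall's inequality therefore apply, by Lemma \ref{linear}(i) on the intervals $[t,s]$. The bound on $u$ follows from \eqref{carleson}.
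\end{proof}

For solutions of \eqref{fwd} that start from $(0,x)$, define
\[
\cO(x,f,g)=\big(\EE X,\ \EE[\hA X],\ \EE[\hQ^\top X]\big)\in L^2(0,T;\RR^{3n}).
\]
At time $s$, each component is a linear functional of $(x,f,g)$ of norm at most $K(1+\|\Psi(s)\|)$. Parseval's identity and integration in $s$ give
\begin{equation}\label{hs}
\|\cO\|_{HS}\le K.
\end{equation}
We use $\cO$ in two ways.
\begin{itemize}
\item[(a)] A solution of \eqref{fwd} on $[t,T]$ extends to $[0,t]$ by $X(s)=\EE_s\xi$. By martingale representation and \eqref{carleson}, the extension solves \eqref{fwd} on $[0,T]$, and its data depend on $(\xi,f,g)$ through a linear map of norm at most $K$. So for every $t$, the three expectations above factor through the same operator $\cO$.
\item[(b)] By \eqref{dual}, $\cO^*(h_1,h_2,h_3)=(\phi(0),\phi,\psi)$, where $(\phi,\psi)$ solves \eqref{bwd} with $h=h_1+\hA^\top h_2+\hQ h_3$.
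\end{itemize}

We now introduce the multiplier, following the idea of \cite{XX}. For $w=(\la,\al)\in\LL^2$, let $(\phi^w,\psi^w)$ solve \eqref{bwd} with $h=\la+\hQ\al$, and put
\[
v^w=-\hR^{-1}(B^\top\phi^w+D^\top\psi^w).
\]
Given $(t,\xi)$, let $X$ solve \eqref{fwd} with $f=\hA_1\al+Bv^w$ and $g=\hC_1\al+Dv^w$. This is the state of the frozen problem under the control $u=\Theta X+\Theta_1\al+v^w$. Define linear operators $\cT_t:\LL^2\to\LL^2$ and $\cP_t:\HH_t\to\LL^2$ by
\begin{equation}\label{TP}
\cT_tw+\cP_t\xi=\one_{[t,T]}\Big(q\al+\EE\big[\hQ^\top X+\hA_1^\top\phi^w+\hC_1^\top\psi^w\big],\ \EE X\Big).
\end{equation}

\begin{lemma}\label{fixed}
The operator $I-\cT_t$ is invertible, and $\|(I-\cT_t)^{-1}\|\le K$. Put $\cW_t=(I-\cT_t)^{-1}\cP_t$. For $w=\cW_t\xi$, the control $u=\Theta X+\Theta_1\al+v^w$ is optimal for $(t,\xi)$, and
\begin{equation}\label{value}
V(t,\xi)=\EE\<\Sigma(t)\xi+\phi^w(t),\xi\>,\qquad\one_{[s,T]}w=\cW_sX(s)\quad(t\le s<T).
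\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=0$ and $w-\cT_tw=z=(z_1,z_2)$. Substituting this relation in \eqref{dual} and using \eqref{frozen}, we find
\[
\delta\|u\|^2\le\widehat J_\al(t,0;u)=\int_t^T\big(\<\la,z_2\>-\<z_1,\al\>\big)ds\le\|w\|\,\|z\|.
\]
On $[0,t)$ we have $w=z$. On $[t,T]$ we have $\al=\EE X+z_2$, so $X$ solves \eqref{state} with the additional terms $A_1z_2$ and $C_1z_2$. Hence $\|\al\|^2+\EE\sup|X|^2\le K(\|u\|+\|z\|)^2$. The first component of \eqref{TP} and Lemma \ref{linear}(ii) now give
\[
\int_s^T|\la|^2dr\le K(\|u\|+\|z\|)^2+K\Big(\int_s^T|\la|dr\Big)^2,\qquad t\le s\le T.
\]
We absorb the last term successively on short intervals, going backwards from $T$. Thus
\[
\|w\|\le K(\|u\|+\|z\|)\le K\big(\sqrt{\|w\|\,\|z\|}+\|z\|\big),
\]
and so $\|w\|\le K\|z\|$. By (a) and (b), $\cT_t$ is the sum of a compact operator and the nilpotent operator $w\mapsto(\one_{[t,T]}q\al,0)$. The Fredholm alternative gives invertibility.

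Now let $w=\cW_t\xi$. Then $\al=\EE X$ on $[t,T]$, so $(X,u)$ solves \eqref{state}. Let $(X',u')$ be any solution of \eqref{state} with initial state $\xi'$. Put $\al'=\EE X'$ and $v'=u'-\Theta X'-\Theta_1\al'$. By \eqref{dual} and the equation for $\la$,
\[
\EE\int_t^T\big(\<\hR v^w,v'\>+\<\hQ\al,X'\>+\<\hQ\al',X\>+\<q\al,\al'\>\big)ds=\EE\<\phi^w(t),\xi'\>.
\]
The left side is the bilinear form of the integral in \eqref{frozen}. Taking $\xi'=0$ shows that the first variation of the convex functional $J(t,\xi;\cdot)$ vanishes at $u$. Taking $(X',u')=(X,u)$ gives the formula for $V$. Finally, $\one_{[s,T]}w$ solves the fixed point equation for the pair $(s,X(s))$, which proves the last identity.
\end{proof}

\noindent{\em Proof of Lemma \ref{gain}}:
By (b), the map $\cS:w\mapsto v^w$ is Hilbert--Schmidt. For an orthonormal basis $(w_j)$ of $\LL^2$, put $\cS(s)w=\sum_j\<w,w_j\>v^{w_j}(s)$. Then
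\[
\int_0^T\|\cS(s)\|_{HS}^2ds=\|\cS\|_{HS}^2\le K,
\]
and for each $w$ we have $\cS(s)w=v^w(s)$ for almost every $s$. Also $\cS(s)=\cS(s)\one_{[s,T]}$ for almost every $s$. To see this, test on the functions $\one_{[0,r]}w_j$ with rational $r<s$. Define
\begin{equation}\label{G}
\cG(s)\xi=\Theta_1(s)\EE\xi+\cS(s)\cW_s\xi.
\end{equation}
By Lemma \ref{linear}, $\cT_s$ and $\cP_s\EE_s$ are strongly continuous in $s$. Hence so is $\cW_s\EE_s$, and $\cG$ is measurable. The Hilbert--Schmidt bound follows from $\|\cW_s\|\le K$.

By \eqref{value}, the optimal control $u^*$ has $e=0$. Since $J(t,\xi;u)-V(t,\xi)=J(t,0;u-u^*)$, it suffices to prove \eqref{regret} for $\xi=0$. In that case $e\mapsto u$ is an isomorphism of $\cU_t$, by Lemma \ref{loop}. So $J(t,0;u)=\<\cN e,e\>$ for a bounded self-adjoint operator $\cN$.

In \eqref{frozen} we have $v(s)=e(s)+\cS(s)\cW_sX(s)$. The maps $e\mapsto v-e$ and $e\mapsto\EE X$ are Hilbert--Schmidt. Therefore $\cN-\hR$ is compact, where $\hR$ acts by multiplication.

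Suppose that $e$ vanishes on $[s,T]$ and $e'$ vanishes on $[t,s]$. Then $u$ restricted to $[s,T]$ is optimal for $(s,X(s))$, while $(X',u')$ vanishes up to time $s$. Hence $\<\cN e,e'\>=0$. It follows that $\cN-\hR$ commutes with every projection $\one_{[t,s]}$.

An eigenspace of $\cN-\hR$ for a nonzero eigenvalue is finite-dimensional and invariant under these projections. Their rank on it is a continuous integer-valued function of $s$. This rank is zero at $s=t$ and equals the dimension at $s=T$, so the eigenspace is trivial. Thus $\cN=\hR$.\qed

\medskip
The last argument is in the spirit of the triangular factorization theory of Gohberg and Krein \cite{GK}.

\section{The upper bound and the finite Riccati system}\label{s4}

In this section we estimate
\[
\kappa_k=\Big(\int_0^T\si_{k+1}(\cG(s))^2ds\Big)^{1/2}
\]
and deduce Theorems \ref{main}(i) and \ref{finite}.

\begin{lemma}\label{approx}
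Let $\cL$ be as in Lemma \ref{loop}, with $\operatorname{rank}\cL(s)\le k$. Then $u=\Theta X+\cL X$ is a $k$-moment feedback with regret at most $K\int_0^T\|\cL(s)-\cG(s)\|^2ds$. In particular, $r_k\le K\kappa_k^2$.
\end{lemma}

\begin{proof}
A measurable choice of singular vectors gives $\cL(s)\xi=\Gamma(s)\EE[H(s)\xi]$, with $\EE|H(s)|^2\le k$ and $\EE|\Gamma(s)|^2\le k\|\cL(s)\|^2$. Apply Lemma \ref{loop}, and then \eqref{regret} with $e=(\cL-\cG)X$. For the last claim, truncate the singular value decomposition of $\cG(s)$.
\end{proof}

\noindent{\em Proof of Theorem \ref{main}(i)}:
For $w=(\la,\al)$, put $\Lambda(r)=\int_r^T\la$ and $y=(\Lambda,\al)$. The pair $(\phi^w-\Lambda,\psi^w)$ solves \eqref{bwd} with $h=\hA^\top\Lambda+\hQ\al$. By (b), it depends on $y$ through a Hilbert--Schmidt operator. Repeating the construction of $\cS(s)$, we obtain operators $\cS_1(s)$ such that, for almost every $s$ and all $w$,
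\begin{equation}\label{S1}
\cS(s)w=-\hR(s)^{-1}B(s)^\top\Lambda(s)+\cS_1(s)(\one_{[s,T]}y),\qquad\int_0^T\|\cS_1(s)\|_{HS}^2ds\le K.
\end{equation}

Now take $w=\cW_s\xi$. On $[s,T]$ the function $y$ is absolutely continuous, with $\dot y=(-\la,\dot\al)$ and
\begin{align*}
\la&=q\,\EE X+\EE[\hQ^\top X]+\EE[\hA_1^\top\phi^w+\hC_1^\top\psi^w],\\
\dot\al&=\EE[\hA X]+\EE[\hA_1]\,\EE X+\EE[Bv^w].
\end{align*}
Let $\cD_s:\HH_s\to L^2(s,T;\RR^{2n})$ be the map $\xi\mapsto\dot y$. By (a), (b) and Lemma \ref{fixed}, we have $\cD_s=\cL_1\cO\cL_2+\cL_3\cO^*\cL_4$, where the operators $\cL_i$ depend on $s$ and have norm at most $K$. Hence
\[
\si_{2j}(\cD_s)\le K\si_j(\cO)\quad\text{for all }s\text{ and }j.
\]

Write $y=y(s)+\cI_s\dot y$, where $\cI_s$ is integration from $s$. Its singular values satisfy $\si_j(\cI_s)\le K/j$. Since $\al(s)=\EE\xi$, formulas \eqref{G} and \eqref{S1} show that
\[
\cG(s)\xi-\cS_1(s)\cI_s\cD_s\xi
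\]
depends on $\xi$ only through $y(s)\in\RR^{2n}$. The product inequality for singular values gives
\[
\si_{4j+2n}(\cG(s))\le K\,\si_j(\cS_1(s))\,j^{-1}\,\si_j(\cO).
\]
Put $\theta_j^2=\int_0^T\si_j(\cS_1(s))^2ds$. Then $j\kappa_{4j+2n}\le K\theta_j\si_j(\cO)$. Both sequences on the right are square summable, by \eqref{hs} and \eqref{S1}. As $\kappa_k$ is nonincreasing and $\kappa_0\le K$, we conclude that
\begin{equation}\label{kappa}
\sum_{k\ge1}k\kappa_k\le K,\qquad\kappa_k\le Kk^{-2}.
\end{equation}
Lemma \ref{approx} completes the proof.\qed

\medskip
\noindent{\em Proof of Theorem \ref{finite}}:
Equation \eqref{matbsde} is solved column by column by Lemma \ref{linear}(ii), and $\ell$ is integrable. Let $\Pi_N$ be the orthogonal projection of $\LL^2$ onto the functions that are constant on each $I_i$. Consider the equation
\begin{equation}\label{galerkin}
w_N=\Pi_N(\cT_tw_N+\cP_t\xi).
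\end{equation}
Write $w_N=(Lp,Mp)$ with $p\in\RR^{2nN}$. Then $\phi^{w_N}=\Phi p$ and $v^{w_N}=Fp$. Pair the first component of \eqref{galerkin} with $Mp'$ and the second with $Lp'$, and add. Applying \eqref{dual} with $h=(L+\hQ M)p'$, we see that \eqref{galerkin} is equivalent to
\begin{equation}\label{matrix}
\Big(P_T-\int_t^T\ell\,ds\Big)p=\EE[\Phi(t)^\top\xi].
\end{equation}

We measure the error in the weaker norm $|w|_-=\sup|\Lambda|+\|\al\|$. The equation for $\phi^w-\Lambda$ shows that $(\phi^w,\psi^w)$ has norm at most $K|w|_-$. Hence $z=(z_1,z_2)=\cT_tw+\cP_t\xi$ satisfies
\[
\|z_1\|+\|z_2\|_{H^1(t,T)}\le K(|w|_-+\|\xi\|).
\]
This has two consequences. First, $(I-\cT_t)^{-1}=I+(I-\cT_t)^{-1}\cT_t$ has norm at most $K$ with respect to $|\cdot|_-$. Second,
\[
|(I-\Pi_N)z|_-\le KN^{-1/2}(|w|_-+\|\xi\|).
\]
Indeed, the primitive of $(I-\Pi_N)z_1$ vanishes at the grid points. For $z_2$, use Poincar\'e's inequality on the intervals that do not contain $t$, and the uniform bound on the one that does.

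Let $w=\cW_t\xi$, and let $w_N$ be any solution of \eqref{galerkin}. Then
\[
(I-\cT_t)(w-w_N)=(I-\Pi_N)(\cT_tw_N+\cP_t\xi).
\]
So $|w-w_N|_-\le KN^{-1/2}(|w_N|_-+\|\xi\|)$. For $N\ge N_0$ this gives $|w-w_N|_-\le KN^{-1/2}\|\xi\|$.

Taking $\xi=0$ shows that the matrix in \eqref{matrix} is invertible for every $t$. Its inverse solves \eqref{ode}, because $P_T^{-1}=P_T$. The solution is unique, as the equation is locally Lipschitz with an integrable constant. Thus $\cG_N(t)\xi=\Theta_1(t)\EE\xi+\cS(t)w_N$, and \eqref{S1} gives
\[
\int_0^T\|\cG(s)-\cG_N(s)\|^2ds\le K/N.
\]
At each time, $\|\cG-\cG_{N,k}\|\le2\|\cG-\cG_N\|+\si_{k+1}(\cG)$. By Lemma \ref{approx}, the regret is at most
\begin{equation}\label{regN}
K(\kappa_k^2+N^{-1}).
\end{equation}
It remains to use \eqref{kappa}.\qed

\section{The lower bound}\label{s5}

A competing feedback may use a local gain $\Theta_0\ne\Theta$, and it may change its moments arbitrarily fast. The following lemma covers both possibilities. Let $X^*$ be the optimal state for $(t,\xi)$, and put
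\[
\cY(s)\xi=\cG(s)X^*(s)=u^*(s)-\Theta(s)X^*(s).
\]

\begin{lemma}\label{lower}
Let (H1) and (H2) hold with $C=C_1=D=0$. Let $0<t<T$, and let $\VV\subset\HH_t$ be a subspace of dimension $2k$. Suppose that $\mu\ge0$ is measurable and that $\|\cY(s)\xi\|\ge\mu(s)\|\xi\|$ for all $\xi\in\VV$ and almost all $s\in[t,T]$. Then $r_k\ge c\int_t^T\mu^2ds$.
\end{lemma}

\begin{proof}
Take a $k$-moment feedback with regret $\eta^2$. Since $\int\mu^2ds\le K$, we may assume that $\eta$ is smaller than a fixed constant. Put $\Delta=\Theta_0-\Theta$. By uniqueness, the closed-loop state $X$ is linear in the initial state. By Lemmas \ref{gain} and \ref{loop}, for every initial pair,
\begin{equation}\label{err}
e=\Delta X+\Gamma\EE[HX]-\cG X,\qquad\|e\|+\sup_s\|X(s)-X^*(s)\|\le K\eta\|\xi\|.
\end{equation}

\emph{Step 1.} Let $U(s,r)$ be the transition matrix of the random ordinary differential equation $\dot x=(A+B\Theta_0)x$. We claim that
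\begin{equation}\label{local}
\EE\int_r^T|\Delta(s)U(s,r)\zeta|^2ds\le K\eta^2\|\zeta\|^2,\qquad0<r<T,\quad\zeta\in\HH_r.
\end{equation}
Choose independent symmetric $\cF_r$-measurable signs $\ep_j$. Let $X_j$ and $e_j$ correspond to the initial pair $(r,\ep_j\zeta)$. As $\ep_j\zeta\to0$ weakly, $X_j(s)\to0$ weakly for each $s$, with uniformly bounded norms. Since $\cG(s)$ is compact, dominated convergence shows that $\EE X_j$, $\Gamma\EE[HX_j]$ and $\cG X_j$ tend to zero in $L^2_\FF$.

By variation of constants, $X_j-\ep_jU(\cdot,r)\zeta\to0$ uniformly in probability. Hence $|e_j|\to|\Delta U(\cdot,r)\zeta|$ in measure. Fatou's lemma and \eqref{err} prove \eqref{local}.

\emph{Step 2.} For the pair $(t,\xi)$ we have $X(s)=U(s,t)\xi+\int_t^sU(s,r)f(r)dr$, where
\[
f=A_1\EE X+B\Gamma\EE[HX]=A_1\EE X+B(e+\cG X-\Delta X).
\]
The formula for $e$ shows that $\Delta X\in L^2_\FF$. Minkowski's inequality and \eqref{local} give
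\[
\|\Delta X\|\le K\eta(\|\xi\|+\|f\|)\le K\eta(\|\xi\|+\|\Delta X\|).
\]
For small $\eta$ we obtain $\|\Delta X\|\le K\eta\|\xi\|$. Together with \eqref{err}, this gives
\begin{equation}\label{close}
\int_t^T\big\|\Gamma(s)\EE[H(s)X(s)]-\cY(s)\xi\big\|^2ds\le K\eta^2\|\xi\|^2.
\end{equation}

\emph{Step 3.} For almost every $s$, the linear map $\xi\mapsto\Gamma(s)\EE[H(s)X(s)]$ vanishes on a $k$-dimensional subspace of $\VV$. Its squared Hilbert--Schmidt distance from $\cY(s)$ on $\VV$ is therefore at least $k\mu(s)^2$. Summing \eqref{close} over an orthonormal basis of $\VV$ gives $k\int_t^T\mu^2ds\le2kK\eta^2$.
\end{proof}

\noindent{\em Proof of Theorem \ref{main}(ii)}:
Let $\chi,\ep_0,\ep_1,\dots$ be independent and $\cF_1$-measurable, with $\chi$ uniform on $\{0,1\}$ and each $\ep_j$ uniform on $\{-1,1\}$. Define $c_j\ge0$ by $c_j^2=j\sqrt{\rho_{\lceil j/2\rceil}}$. Then $\sum_jc_j^2\le4$.

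We need bounded variables with prescribed square-summable correlations, and we use the imaginary Riesz products of Salem and Zygmund \cite{SZ}. With $\gamma=\frac12\exp(-2)$ and $s\in[2,3]$, put
\[
a(s)=\gamma\operatorname{Im}\prod_{j\ge1}\big(1+ic_j\cos(2\pi js)\ep_j\big),\qquad
b(s)=\gamma\operatorname{Im}\prod_{j\ge1}\big(1+ic_j\sin(2\pi js)\ep_j\big).
\]
For each $s$, the partial products are martingales bounded by $\exp(2)$, so they converge almost surely. We set $a$ or $b$ equal to zero where its product diverges. Then $|a|,|b|\le\frac12$, and for $j\ge1$,
\[
\EE[a(s)\ep_j]=\gamma c_j\cos2\pi js,\qquad\EE[b(s)\ep_j]=\gamma c_j\sin2\pi js.
\]
Complex conjugation gives $b(5-s)=-b(s)$, so $\int_2^3b\,ds=0$. Take $R=1$, $G=\chi$ and
\[
B=\chi\one_{[1,2)},\qquad A(s)=\frac{(1-\chi)a(s)}{1+\int_2^sa\,dr}\one_{[2,3]}(s),\qquad A_1=\chi\ep_0b\,\one_{[2,3]}.
\]
All other data are zero. On $[1,2)$ we have $\Sigma=-\Theta=\chi/(3-s)$.

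Let $t=1$, and let $\VV$ consist of the states $\xi=(1-\chi)\sum_{j=1}^{2k}x_j\ep_j$ with $x\in\RR^{2k}$. Then $\|\xi\|^2=|x|^2/2$. On $\{\chi=0\}$ the state is not controlled, and $X(s)=(1+\int_2^sa\,dr)\xi$ for $s\ge2$. Thus
\[
\al_0(s):=\EE[(1-\chi)X(s)]=\frac\gamma2\sum_{j=1}^{2k}x_jc_j\frac{\sin2\pi js}{2\pi j},\qquad s\in[2,3].
\]
For any control, put $\bar u=\int_1^2u\,ds$. Since $\EE A_1=0$, we have $\EE X=\al_0+\EE[\chi\bar u]$ on $[2,3]$. Since $\int_2^3b\,ds=0$, it follows that
\[
J(1,\xi;u)=\EE\int_1^3u^2ds+\EE\big[\chi(\bar u+\ep_0\zeta)^2\big],\qquad\zeta=\int_2^3b\,\al_0\,ds.
\]
The pathwise minimizer $u^*=-\frac12\chi\ep_0\zeta\one_{[1,2)}$ is adapted, and hence optimal. On $[1,2)$ we have $\chi X^*(s)=(s-1)u^*$, so
\[
\cY(s)\xi=-\frac{\chi\ep_0\zeta}{3-s}.
\]
By orthogonality of the sines, $\EE[\zeta\ep_j]=\gamma^2c_j^2x_j/(8\pi j)$ for $1\le j\le2k$. For these $j$ we have $c_j^2/j\ge\sqrt{\rho_k}$. Bessel's inequality gives
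\[
\|\cY(s)\xi\|\ge\frac{\gamma^2}{16\pi}\sqrt{\rho_k}\,\|\xi\|,\qquad s\in[1,2).
\]
The data do not depend on $k$, so Lemma \ref{lower} gives $r_k\ge c\rho_k$ for all $k$.\qed

\section{Functions of the Brownian motion}\label{s6}

In this section (H1)--(H3) hold, and we use the same letters for the data and the functions of $x\in\RR$ that define them. As in \cite{Op,St}, the upper bound comes from analyticity in time. Here we must first establish it for \eqref{sre}, which is quadratic in $\Psi$ and has merely measurable coefficients.

Let $p_z(x)=(2\pi z)^{-1/2}\exp(-x^2/2z)$. For $|\arg z|\le\pi/4$,
\begin{equation}\label{heat}
\|p_z\|_{L^1}\le K,\qquad\|xp_z\|_{L^1}\le K|z|^{1/2},\qquad\|p_z'\|_{L^1}\le K|z|^{-1/2}.
\end{equation}
For $c_0\in(0,1)$ define the rhombus
\[
\Diamond_t=\big\{z\in\mathbb C:\ |\operatorname{Im}z|<c_0\min(\operatorname{Re}z-t,\ T-\operatorname{Re}z)\big\}.
\]

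\begin{lemma}\label{analytic}
The processes $\hA,\hC,\hQ$ are functions of $(s,W(s))$. For some $c_0$, these functions of $s$, with values in $L^\infty(\RR)$, extend holomorphically to $\Diamond_0$ and are bounded there by $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: local solutions.} Let $\mathsf F(x,\Sigma,\Psi)$ be the expression in square brackets in \eqref{sre}. For a bounded Lipschitz function $S_0\ge0$, consider
\[
S(z)=p_z*S_0+\int_0^zp_{z-z'}*\mathsf F\big(\cdot,S(z'),S_x(z')\big)dz',
\]
with integration along a segment. We work with holomorphic $W^{1,\infty}$-valued functions on the sector $\{0<|z|<h,\ |\arg z|<\pi/4\}$, for which $\|S-S_0\|_\infty$ is at most a small constant and $\|S_x\|_\infty\le K(1+\|S_0'\|_\infty)$. On this set $R+D^\top SD$ is boundedly invertible, and $\mathsf F$ is holomorphic, bounded and Lipschitz. By \eqref{heat}, the right side is a contraction of this set for small $h$. The choice of $h$ depends on $S_0$ only through $\|S_0\|_{W^{1,\infty}}$.

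Start from $S_0=G$. For real times, It\^o's formula for the heat flow and the stochastic Fubini theorem show that $(S,S_x)(T-s,W(s))$ solves \eqref{sre}. This solution is bounded and has $\hR\ge\delta I/2$. By \eqref{square}, it gives the value of the problem without mean-field terms. Hence it equals $(\Sigma,\Psi)$, and $0\le S\le KI$.

We may therefore restart at any real time already reached. If $|S_x|\le K$ at all such times up to $T$, the sectors have a fixed size. By uniqueness and the identity theorem, the local solutions then agree on overlaps. The sectors cover $\Diamond_0$ for small $c_0$, and the lemma follows.

\emph{Step 2: the gradient bound.} Choose $\varepsilon>0$ with $\varepsilon D^\top D\le R$. Put $U=(S+\varepsilon I)^{-1}$ and $\Xi=D(R+D^\top SD)^{-1}D^\top$. Since $R+D^\top SD\ge D^\top U^{-1}D$, we have $0\le\Xi\le U$. With $\mathsf H=\partial_\tau-\frac12\partial_x^2$, the equation and the chain rule give
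\begin{equation}\label{sub}
\mathsf HS=-S_x\Xi S_x+O(1+|S_x|),\qquad\mathsf HU=-US_x(U-\Xi)S_xU+O(1+|S_x|).
\end{equation}

Suppose that no bound on $S_x$ holds for the class of data with the given bounds. Then there are solutions $S^j$ for data in this class, and points $(\tau_j,x_j)$ with $\tau_j\le T$, such that
\[
b_j:=|S^j_x(\tau_j,x_j)|\ge\tfrac12\sup_{\tau\le\tau_j}\|S^j_x(\tau)\|_\infty,\qquad b_j\to\infty.
\]
By Step 1, $\tau_j$ stays away from zero. Consider the rescaled functions
\[
\varepsilon I+S^j(\tau_j+\tau/b_j^2,\ x_j+x/b_j),\qquad-b_j^2\tau_j<\tau\le0.
\]
They are uniformly bounded, and so are their $x$-derivatives and their images under $\mathsf H$. By interior $W^{1,2}_p$ estimates for the heat equation, a subsequence converges locally uniformly on $(-\infty,0]\times\RR$, together with the $x$-derivatives. The limit $\bar S$ satisfies $\varepsilon I\le\bar S\le KI$ and $|\bar S_x(0,0)|=1$. The error terms in \eqref{sub} become $O(1/b_j)$ after rescaling. So, in the sense of distributions,
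\[
\mathsf H\bar S\le0,\qquad\mathsf H(\bar S^{-1})\le0.
\]

For a Brownian motion $\bar W$ on $[0,\infty)$, put $Y_r=\bar S(-r,\bar W(r))$. Both $Y$ and $Y^{-1}$ are bounded submartingales for the order of symmetric matrices. The limit $Y_\infty$ is a tail variable of $\bar W$, so it is constant. Hence $Y_r\le Y_\infty$ and $Y_r^{-1}\le Y_\infty^{-1}$, which forces $Y_r=Y_\infty$. Thus $\bar S$ is constant, contrary to $|\bar S_x(0,0)|=1$.
\end{proof}

\noindent{\em Proof of Theorem \ref{markov}(i)}:
Let $X$ solve \eqref{fwd} with $f=g=0$, and consider the vector measure $\nu(r)=\EE[X(r);W(r)\in dx]$. It has a density for $r>t$. For a test function $\vartheta$, apply It\^o's formula to $(p_{r-s}*\vartheta)(W(s))X(s)$. This gives
\[
\nu(r)=p_{r-t}*\nu(t)+\int_t^r\Big[p_{r-s}*\big(\hA(s)\nu(s)\big)-p'_{r-s}*\big(\hC(s)\nu(s)\big)\Big]ds.
\]
This is a linear Volterra equation in $L^1(\RR)$ with kernel $O(|r-s|^{-1/2})$. By Lemma \ref{analytic} and \eqref{heat}, its Picard series converges uniformly for $r\in\Diamond_t$, with integration along segments from $t$. Therefore
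\[
(\cP_t\xi)(r)=\Big(\int\hQ(r)^\top d\nu(r),\ \int d\nu(r)\Big),\qquad t<r<T,
\]
extends holomorphically to $\Diamond_t$, with bound $K\|\xi\|$.

Fix $j\ge2$, and remove from $(t,T)$ two end intervals of length $2^{-j}(T-t)$. Divide the rest into at most $Kj$ intervals, each of length at most $c_0/4$ times its distance from $\{t,T\}$. On each of these, replace $\cP_t\xi$ by its Taylor polynomial of degree $j$ at the midpoint. On the end intervals, replace it by zero. This approximation is linear in $\xi$ and has rank at most $Kj^2$. By Cauchy's estimates, its $L^2$ error is at most $K2^{-j/2}\|\xi\|$.

Hence $\si_k(\cP_t)\le Ke^{-c\sqrt k}$, uniformly in $t$. By \eqref{G} and Lemma \ref{fixed}, $\kappa_k\le Ke^{-c\sqrt k}$. Lemma \ref{approx} and \eqref{regN} give the two claims.\qed

\medskip
\noindent{\em Proof of Theorem \ref{markov}(ii)}:
In problem \eqref{sin} we have $\Sigma=1$, $\hA=-1$, $q=0$ and $\hA_1=\hQ=|\sin W|$. Take $t=T/2$. Then $\cY(s)\xi=-\phi(s)$, where $\phi=\phi^w$ and $w=\cW_t\xi$.

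\emph{Step 1.} Let $\EE\xi=0$, and put
\[
\beta(s)=e^{-(s-t)}\EE\big[|\sin W(s)|\,\xi\big],\qquad b(s)=\int_s^T\beta\,dr.
\]
Use the control $u=-X+v$ with deterministic $v$. The mean solves $\dot\al=(\EE|\sin W|-1)\al+v$ with $\al(t)=0$. So any $\dot\al\in L^2$ can be produced with $\|v\|\le K\|\dot\al\|$. The state differs from $e^{-(s-t)}\xi$ by a process of norm at most $K\|v\|$. By \eqref{frozen}, \eqref{value} and integration by parts,
\[
\EE[\phi(t)\xi]\le2\int_t^T\al\beta\,ds+K\|v\|^2\le2\int_t^T\dot\al\,b\,ds+K\|\dot\al\|^2.
\]
Choosing $\dot\al=-b/K$ gives $-\EE[\phi(t)\xi]\ge c\|b\|^2$. By \eqref{bwd}, $|\EE[(\phi(s)-\phi(t))\xi]|\le K\sqrt{s-t}\,\|\xi\|^2$. Thus, for almost every $s\ge t$,
\begin{equation}\label{Yb}
\|\cY(s)\xi\|\,\|\xi\|\ge c\|b\|^2-K\sqrt{s-t}\,\|\xi\|^2.
\end{equation}

\emph{Step 2.} We use geometrically spaced frequencies, as in Newman \cite{New}. For $k\ge4$ and $1\le i\le2k$, put $n_i=\lceil ke^{i/\sqrt k}\rceil$ and $\gamma_i=2n_i^2+1$. Then
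\[
2k^2\le\gamma_i\le e^{K\sqrt k},\qquad\gamma_{i+1}/\gamma_i\ge n_{i+1}/n_i\ge e^{1/(2\sqrt k)}.
\]
Let $\bar p$ be the $\pi$-periodic density of $W(t)$ modulo $\pi$. It is bounded above and away from zero. Let $\VV$ consist of the states
\[
\xi=\sum_{i=1}^{2k}x_i\frac{\cos(2n_iW(t))}{\bar p(W(t))},\qquad x\in\RR^{2k}.
\]
They satisfy $\EE\xi=0$ and $c|x|\le\|\xi\|\le K|x|$. From $|\sin x|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2jx}{4j^2-1}$ we obtain
\[
b(t+r)=\sum_iy_i\big(e^{-\gamma_ir}-e^{-\gamma_iT/2}\big),\qquad y_i=\frac{-2x_i}{(4n_i^2-1)\gamma_i}.
\]
By Cauchy's determinant formula, the distance in $L^2(0,\infty)$ from $e^{-\gamma_ir}$ to the span of the other exponentials is
\[
\frac1{\sqrt{2\gamma_i}}\prod_{l\ne i}\frac{|\gamma_l-\gamma_i|}{\gamma_l+\gamma_i}
\ge\frac1{\sqrt{2\gamma_i}}\prod_{l\ge1}\tanh^2\frac l{4\sqrt k}\ge e^{-K\sqrt k}.
\]
The last inequality holds because $-\log\tanh$ is decreasing and integrable on $(0,\infty)$. Hence $\sum_iy_ie^{-\gamma_ir}$ has norm at least $e^{-K\sqrt k}|x|$ in $L^2(0,\infty)$. Restricting to $r\le T/2$ and subtracting the constants changes this norm by at most $Kke^{-k^2T}|x|$. So $\|b\|\ge e^{-K\sqrt k}\|\xi\|$ on $\VV$ for large $k$.

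By \eqref{Yb}, we have $\|\cY(s)\xi\|\ge e^{-K\sqrt k}\|\xi\|$ on $\VV$, for almost every $s$ in an interval of length $e^{-K\sqrt k}$. Lemma \ref{lower} gives the claim for large $k$. The remaining values of $k$ follow by monotonicity.\qed

\section{Conclusion}\label{s7}

With random coefficients, the MFSLQ problem in general has no optimal linear feedback based on finitely many moments. Under (H1) and (H2), the minimax regret with $k$ moments has order $k^{-4}$, and the condition $\sum k\sqrt{r_k}<\infty$ describes exactly how slowly it can decay in a single problem. If (H3) also holds, the decay is root-exponential. In both cases the optimal order is reached from the finite system \eqref{sre}, \eqref{matbsde}, \eqref{ode}.

Several questions remain. Our lower bounds concern linear feedbacks of the form \eqref{fb} that must serve all initial pairs. The constants in the two exponents of Theorem \ref{markov} are not matched, and we have not optimized the size $N$ of the auxiliary Riccati system. Finally, we have not treated the conditional mean-field problem proposed at the end of \cite{XX}. A conditional mean under common noise need not be absolutely continuous in time, so the factor $\cI_s$ in Section \ref{s4} is lost, and the exponent may be different.

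\begin{thebibliography}{99}

\bibitem{CS} R. F. Curtain and A. J. Sasane, Compactness and nuclearity of the Hankel operator and internal stability of infinite-dimensional state linear systems, \emph{Internat. J. Control} 74 (2001).

\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.

\bibitem{KT} M. Kohlmann and S. Tang, Minimization of risk and linear quadratic optimal control theory, \emph{SIAM J. Control Optim.} 42 (2003).

\bibitem{KS} P. Krusell and A. A. Smith, Income and wealth heterogeneity in the macroeconomy, \emph{J. Political Economy} 106 (1998).

\bibitem{MWY} H. Mei, Q. Wei and J. Yong, Linear-quadratic optimal control problem for mean-field stochastic differential equations with a type of random coefficients, arXiv:2308.00335.

\bibitem{New} D. J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964).

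\bibitem{Op} M. R. Opmeer, Decay of singular values of the Gramians of infinite-dimensional systems, \emph{Proc. European Control Conference}, 2015.

\bibitem{Pham} H. Pham, Linear quadratic optimal control of conditional McKean--Vlasov equation with random coefficients and applications, arXiv:1604.06609.

\bibitem{SZ} R. Salem and A. Zygmund, On a theorem of Banach, \emph{Proc. Nat. Acad. Sci. USA} 33 (1947).

\bibitem{SXZ} G. Shao, Z. Q. Xu and Q. Zhang, Stochastic LQ optimal control with random coefficients and a terminal mean-field cost, arXiv:2605.26721.

\bibitem{St} T. Stillfjord, Singular value decay of operator-valued differential Lyapunov and Riccati equations, \emph{SIAM J. Control Optim.} 56 (2018); arXiv:1804.02197.

\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003).

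\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework, arXiv:2612.20399.

\bibitem{WYY} Q. Wei, J. Yong and Z. Yu, Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).

\bibitem{XX} J. Xiong and W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, \emph{SIAM J. Control Optim.} 63 (2025); arXiv:2406.04621.

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, \emph{SIAM J. Control Optim.} 51 (2013).

\end{thebibliography}

\end{document}
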